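# Minimax treatment-effect precision with missing outcomes and two additive categorical factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax rate for the average treatment effect in a balanced randomized trial with a $d$-level baseline category, a $k$-level surrogate, and a binary outcome missing at random with known arrival floor $q\in[1/2,1]$. In each arm, the outcome mean is additive in the two factors on occupied cells. Cell masses and main effects are unrestricted. Up to universal constants, the squared-error risk is
$$\frac1n+(1-q)^2\min\left\{1,\left[\frac{d+k}{n\log(e+n)}\right]^2+\frac{dk}{n^2}\right\}.$$
At each fixed noncoverage level in $(0,1/2)$, honest intervals have minimax expected length of the order of its square root. The product term carries no logarithm. With $d=k$ and fixed $q<1$, consistency therefore requires $d=o(n)$, although a single factor permits $d=o(n\log n)$. If $\limsup n/\sqrt{dk}<1$, $\min(d,k)\ge\log^6(e+n)$ and $\sqrt n(1-q)\to\infty$, the risk is asymptotic to $\{(1-q)/(1+q)\}^2$, which is attained by discarding both factors. The converse uses main effects of logarithmic size. Some growth is necessary: with uniformly bounded main effects, $d+k=o(n\log n)$ again suffices for consistency.

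## 1 Introduction

This paper determines how far additive structure can improve precision in a randomized trial with missing outcomes and many cells. For $d$ baseline categories, a binary surrogate and arrival floor $q\in[1/2,1]$, CausalSmith [2026] proves that the minimax squared error has order
$$\frac1n+(1-q)^2\min\left\{1,\left[\frac d{n\log(e+n)}\right]^2\right\}.\tag{1}$$
The logarithm allows consistent estimation with more categories than observations. The converse in that paper holds the surrogate constant.

A surrogate with $k$ levels creates $dk$ cells per arm. The usual remedy is a main-effects model, which has about $d+k$ parameters per arm. Counting parameters suggests replacing $d$ by $d+k$ in (1). We show that this is false.

Theorems 1 and 2 treat outcome means that are additive on occupied cells, with unrestricted masses and main effects. They identify one further term in the root mean squared error and in the honest interval length, namely $(1-q)\min\{1,\sqrt{dk}/n\}$. For $k\le d$, the quantity $\sqrt{dk}$ overtakes $d/\log n$ once $k$ exceeds $d/\log^2n$. At $k=d$ the logarithmic gain is gone.

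Theorem 3 gives the exact asymptotic risk when $n/\sqrt{dk}$ stays below a constant less than one, both factors have at least $\log^6(e+n)$ levels, and $1-q\gg n^{-1/2}$. In that regime the two factors and the additivity assumption have no first-order minimax value.

The estimator imputes each missing outcome from arrived outcomes in the same baseline category and corrects for the difference in surrogate level. It learns the correction from pairs of records that share a category. A leverage inequality controls the total error without any eigenvalue or connectivity condition.

The converse views the sample as a bipartite graph, with labels as vertices and records as edges. Labels lie in hidden layers along a chain, and outcomes go missing on either the ascending or the descending edges. One chain reveals the direction through its endpoints and through cycles. Four chains, with two lengths and two widths, cancel both signals exactly.

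Related work comes next, followed by the setup, results, implications and limitations. The appendices contain the proofs.

## 2 Related work

The closest result is (1). Its identification framework comes from Kallus and Mao [2025]. For complete records with a discrete confounder, Zeng et al. [2024, Theorem 2] prove the lower bound $n^{-1}+d^2/(n\log n)^2$ for $d\lesssim n\log n$, and Tan and Syrgkanis [2026, Section 6.2] report a matching estimator. These rates concern one unstructured label. Embedding that problem in ours gives a lower bound at scale $\max(d,k)/(n\log n)$. Our lower bound is larger by a factor $\log n$ when $d=k\le n$, and it is attained.

Two-way fixed effects on graphs are studied by Jochmans and Weidner [2019] and Chen, Xi and Yu [2024], who analyze estimation for a given observation graph. Our target is a population average under random sampling. A disconnected sample graph does not make such a target inestimable, as (1) and Proposition 2 show.

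Kong and Valiant [2018] find a related dichotomy for the unexplained variance in linear regression. Sublinear samples suffice under their norm and design conditions, while unrestricted designs require linearly many. Our converse concerns a different functional and uses only indicator covariates from two factors.

Several ingredients have precedents:

- Polynomial bias correction follows Jiao et al. [2015] and Wu and Yang [2016]. Bessel and Laguerre functions enter a related problem in Orlitsky, Suresh and Wu [2016].
- Our pair predictor is the unregularized Vovk–Azoury–Warmuth predictor [Vovk, 2001; Azoury and Warmuth, 2001]. Forster and Warmuth [2002] and Yang, Kuchibhotla and Tchetgen Tchetgen [2023] bound the prediction risk of a variant. We need the error of an aggregate of predictions, which calls for deleting two points at a time.
- The role of cycles in sparse latent-label graphs is familiar from Mossel, Neeman and Sly [2015]. Reweighting by a normalizing constant is akin to the planting device of Achlioptas and Coja-Oghlan [2008].

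## 3 Setup and statistical criteria

Write $\delta=1-q$, $\ell_n=\log(e+n)$, and $[d]=\{1,\dots,d\}$. The symbols $\lesssim$ and $\asymp$ hide universal constants unless a subscript says otherwise.

**Assumption 1 (Randomized MAR experiment).** The variables $X\in[d]$, $S(0),S(1)\in[k]$ and $Y(0),Y(1)\in\{0,1\}$ are jointly independent of a fair coin $A$, and $(S,Y)=(S(A),Y(A))$. The arrival indicator satisfies $R\perp Y\mid(X,A,S)$. On every occupied cell, meaning one of positive probability,
$$\rho(x,a,s):=P(R=1\mid X=x,A=a,S=s)\ge q.$$
We observe $n$ independent copies of $(X,A,S,R,RY)$.

**Assumption 2 (Additive outcome means).** There are real main effects $u_a(x)$ and $v_a(s)$ such that, on occupied cells,
$$\mu(x,a,s):=E[Y\mid X=x,A=a,S=s]=u_a(x)+v_a(s).$$

**Definition 1 (Law class and criteria).** Let $\mathcal A(d,k,q)$ contain the laws satisfying both assumptions, and let $\tau(P)=E[Y(1)-Y(0)]$. Define
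$$R^*=\inf_T\sup_{P\in\mathcal A(d,k,q)}E_P(T-\tau)^2,\qquad L^*_\alpha=\inf_I\sup_{P\in\mathcal A(d,k,q)}E_P\operatorname{length}(I).$$
The second infimum is over intervals that cover $\tau(P)$ with probability at least $1-\alpha$ for every law in the class.

**Definition 2 (Benchmark).**
$$r=\frac1n+\delta^2\min\left\{1,\left[\frac{d+k}{n\ell_n}\right]^2+\frac{dk}{n^2}\right\}.$$

Put $V=2Y-1$. Randomization gives $\tau=E[(2A-1)V]$, so
$$\tau=\Theta+\Delta,\qquad\Theta=E[(2A-1)RV],\qquad\Delta=E[(2A-1)(1-R)V].\tag{2}$$
The sample mean $\hat\Theta$ of $(2A-1)RV$ is unbiased for $\Theta$ and has variance at most $1/n$. Let $\hat\tau_0$ be the projection of $2\hat\Theta/(1+q)$ onto $[-1,1]$. It uses neither $X$ nor $S$.

## 4 Minimax estimation and honest inference

We describe the estimator for $k\le d$. Otherwise, exchange the roles of $X$ and $S$. Let $\psi(x,s)$ be the $s$th unit vector of $\mathbb R^k$. For $z=(x,s,s')$, put $\phi(z)=\psi(x,s)-\psi(x,s')$.

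**Algorithm 1 (Paired imputation estimator $\hat\tau$).**

1. Set $L=\ell_n/4$ and
$$b(m)=\sum_{j=0}^m\binom mj\frac{2(-L)^j}{(j+2)!}.\tag{3}$$
Draw a Poisson$(n/2)$ count. If it exceeds $n$, the provisional estimate is zero. Otherwise retain that many records. By a fair coin, make each retained arrived record a *donor* or a *training record*. Perform steps 2 and 3 in each arm.

2. Within each baseline category, pair the training records consecutively and discard any leftover. Pair $i$ has mark $z_i=(x,s,s')$, feature $\phi_i=\phi(z_i)$ and response $D_i=V-V'$. With $+$ denoting the pseudoinverse, set
$$\hat f(z)=\phi(z)^\top\Big\{\phi(z)\phi(z)^\top+\sum_i\phi_i\phi_i^\top\Big\}^+\sum_i\phi_iD_i.$$

3. Let $N_x$ count the donors in category $x$. Set
$$\hat\Gamma_a=\sum_{x:N_x>0}\frac{1-b(N_x)}{N_x}\sum_{i\text{ missing in }x}\ \sum_{j\text{ donor in }x}\{V_j+\hat f(x,S_i,S_j)\}.$$

4. The provisional estimate is the projection of $\hat\Theta+2(\hat\Gamma_1-\hat\Gamma_0)/n$ onto $[-1,1]$. Return its conditional expectation given the sample.

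**Theorem 1 (Minimax risk with two factors).** For all $n,d,k\ge1$ and $q\in[1/2,1]$, we have $R^*\asymp r$. The order is attained by $\hat\tau_0$ when the minimum in Definition 2 equals one, and by $\hat\tau$ otherwise.

**Theorem 2 (Honest expected length).** For each fixed $\alpha\in(0,1/2)$, we have $L^*_\alpha\asymp_\alpha\sqrt r$ over the same range.

The next result identifies the leading constant below $n=\sqrt{dk}$. This is the percolation threshold of a uniformly sampled bipartite graph with $n$ edges.

**Theorem 3 (Exact risk below the percolation threshold).** Let $n\to\infty$, with $d$, $k$ and $q\in[1/2,1]$ allowed to vary. Suppose
$$\limsup\frac n{\sqrt{dk}}<1,\qquad\min(d,k)\ge\ell_n^6,\tag{4}$$
and $\sqrt n(1-q)\to\infty$. Then
$$R^*=(1+o(1))\left(\frac{1-q}{1+q}\right)^2.$$
The estimator $\hat\tau_0$ attains this value even without Assumption 2.

The obstruction persists when both nuisance functions follow main-effects logistic models.

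**Proposition 1 (Two correct logistic models).** Fix $q\in[1/2,1)$ and assume (4). Consider the laws satisfying Assumption 1 for which, on the occupied cells of each arm, $\operatorname{logit}\mu$ and $\operatorname{logit}\rho$ are additive, $\mu\in[1/4,3/4]$ and $\rho\in[q,\sqrt q]$. The minimax squared error over this class has lower limit at least $\frac14\{(1-\sqrt q)/(1+\sqrt q)\}^2$.

A fixed bound on the main effects changes the answer.

**Proposition 2 (Bounded main effects).** Fix $B<\infty$ and restrict $\mathcal A(d,k,q)$ to laws admitting main effects with $|u_a|,|v_a|\le B$. If $d+k=o(n\log n)$, the minimax squared error tends to zero, uniformly in $q\in[1/2,1]$.

## 5 Statistical implications

For bounded $k$, the benchmark has the order (1). For fixed $q<1$, uniform consistency is possible exactly when
$$\max(d,k)=o(n\log n)\qquad\text{and}\qquad dk=o(n^2).$$
Thus the number of cells still matters after interactions are ruled out.

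All laws in the converse have $S(0)=S(1)$, so Theorems 1–3 also hold for two baseline factors. That model is a submodel of the class in CausalSmith [2026] with $D=dk$ categories. In a square layout, additivity improves the dimension scale from $D/(n\log n)$ to $\sqrt D/n$ and no further.

Lemma 4 allows any known feature map $\psi$. Apply it with a single baseline category, treating $(X,S)$ as the surrogate. Together with Lemma 1, it bounds the minimax risk of every $p$-dimensional linear outcome model on the cells by a constant times $n^{-1}+\delta^2\min\{1,p^2/n^2\}$. The square two-factor layout is therefore, up to constants, a hardest linear model of its dimension.

## 6 Limitations and future work

The hard laws have empty cells and main effects of order $\log n$. Proposition 2 shows that some growth of the effects is necessary. It covers, in particular, additive laws in which every cell is occupied. We do not determine the rate as a function of the bound $B$.

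We do not claim that the constant one in (4) is optimal, and Proposition 1 is only a lower bound. The constants in Theorems 1 and 2 are not optimized.

# Appendices

## A Estimation bounds

### A.1 Discarding the labels

**Lemma 1 (Label-free risk).** Under Assumption 1, $E(\hat\tau_0-\tau)^2\le\{(1-q)/(1+q)\}^2+2/n$.

*Proof.* By MAR, $\Theta=E[(2A-1)\rho\,(2\mu-1)]$, while $\tau=E[(2A-1)(2\mu-1)]$. For $\rho\in[q,1]$ we have $|2\rho/(1+q)-1|\le(1-q)/(1+q)$, which bounds the bias before projection. The variance is at most $(4/3)^2/n$. Projection cannot increase the error. ∎

### A.2 Donor weights

**Lemma 2 (Weight bounds).** For $L>0$, define $b$ by (3). Let $N\sim\mathrm{Poisson}(t)$ and $Q(t)=Eb(N)$. Then $b(0)=1$, $|b|\le e^L$, and
$$|Q(t)|\le\min\{1,2/(Lt)\},\qquad Eb(N)^2\le4e^{2L}L^{-2}\min\{1,t^{-2}\}.$$

*Proof.* Poisson factorial moments give
$$Q(t)=\sum_{j\ge0}\frac{2(-Lt)^j}{j!(j+2)!}=\frac{2J_2(2\sqrt{Lt})}{Lt}.$$
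The Bessel bound $|J_2(y)|\le\min\{1,y^2/8\}$ for real $y$ [DLMF, §10.14] proves the claim for $Q$.

Kummer's transformation [DLMF, §13.2] gives
$$b(m)={}_1F_1(-m;3;L)=e^L{}_1F_1(m+3;3;-L)=e^LEQ(G),$$
where $G$ is a unit-scale gamma variable of shape $m+3$. The last equality follows by termwise integration. Hence $|b(m)|\le e^L\min\{1,2/(L(m+2))\}$. Finally, $E\{(N+1)(N+2)\}^{-1}\le\min\{1,t^{-2}\}$. ∎

### A.3 An aggregate leverage inequality

Let $\mathcal D=(z_i)$ be a list of marks with features in $\mathbb R^k$. Append a mark $z$ and form the least-squares hat matrix. In the row of $z$, denote the diagonal entry by $h(z)$ and the other entries by $c_i(z)$. Put $p(z;\mathcal D)=(h(z),c_1(z),c_2(z),\dots)$. Since the hat matrix is a projection,
$$\sum_ic_i(z)\phi_i=\{1-h(z)\}\phi(z),\qquad\sum_ic_i(z)^2=h(z)\{1-h(z)\}.\tag{5}$$

**Lemma 3 (Aggregate leverage).** For at most $d$ categories $x$, let $N'_x\sim\mathrm{Poisson}(t_x)$ be independent, with $t_x>0$. Let $\mathcal D$ contain $M_x=\lfloor N'_x/2\rfloor$ independent marks from a law $\nu_x$ in each category. If $\omega$ is nonrandom and $0\le\omega(z)\le t_x\nu_x(z)$ for marks $z$ in category $x$, then
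$$E\Big\|\sum_z\omega(z)p(z;\mathcal D)\Big\|^2\lesssim\sum_xt_x+dk+k^2.$$

*Proof.*

**1. Insert two points.** We use a Mecke-type identity for the pair counts. We have $P(M_x=m)=e^{-t_x}t_x^{2m}(2m+1+t_x)/(2m+1)!$. Thus
$$\lambda_x(m):=\frac{(m+1)P(M_x=m+1)}{P(M_x=m)}=\frac{t_x^2}{2(2m+3)}\left(1+\frac2{2m+1+t_x}\right)$$
decreases in $m$. For a point $i$ in category $x$, define
$$\gamma_i=\frac{\omega(z_i)}{\nu_x(z_i)\lambda_x(M_x-1)},\qquad\text{so that}\qquad0\le\gamma_i\le\frac{2(2M_x+1)}{t_x}\le\frac{3N'_x}{t_x}.$$
Let $F_{ij}=\langle p(z_i;\mathcal D_{-ij}),p(z_j;\mathcal D_{-ij})\rangle$, where $\mathcal D_{-ij}$ omits both points. Let $y_x=\sum_{z\text{ in }x}\omega(z)p(z;\mathcal D)$. Conditioning on the counts and shifting their summation indices gives
$$E\sum_{i\ne j}\gamma_i\gamma_jF_{ij}=E\sum_{x\ne x'}\langle y_x,y_{x'}\rangle+E\sum_x\frac{\lambda_x(M_x)}{\lambda_x(M_x+1)}\|y_x\|^2\ \ge\ E\Big\|\sum_xy_x\Big\|^2.\tag{6}$$
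The terms within one category use $(m+2)(m+1)P(M_x=m+2)=\lambda_x(m)\lambda_x(m+1)P(M_x=m)$.

**2. Delete two points.** Let $H$ be the hat matrix of $\mathcal D$. Then $\bar H=I-H$ projects onto the linear dependencies among the features. Deleting $j$ restricts these to dependencies with zero $j$th coordinate, whose projection is
$$\bar H^{(j)}=\bar H-\bar H_{\cdot j}\bar H_{j\cdot}/\bar H_{jj}.$$
If $\bar H_{jj}=0$, the whole column vanishes, and we read ratios with that denominator as zero.

For $i\ne j$, put $\chi_{ij}=H_{ij}^2/\bar H_{jj}$. Idempotence gives $\sum_{i:i\ne j}\chi_{ij}\le H_{jj}$. The leverage of $i$ after deleting $j$ is $H_{ii}+\chi_{ij}\le1$. Also,
$$\sum_{l\ne i,j}\bar H^{(j)}_{il}\bar H^{(i)}_{jl}=(\bar H^{(j)}\bar H^{(i)})_{ij}=H_{ij}-\frac{H_{ij}^3}{\bar H_{ii}\bar H_{jj}}.$$
Since $H_{ij}^2\le\bar H_{ii}\bar H_{jj}$, the last ratio is at most $(\chi_{ij}+\chi_{ji})/2$ in absolute value. Adding the product of the two leverages yields
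$$F_{ij}\le H_{ij}+H_{ii}H_{jj}+2(\chi_{ij}+\chi_{ji}).$$

**3. Sum.** Put $\Xi=\sum_i(\gamma_i-3)_+^2$ and $\Upsilon=3k+\sqrt{k\Xi}$. Because $\sum_iH_{ii}^2\le\sum_iH_{ii}\le k$, both $\sum_i\gamma_iH_{ii}$ and $\max_i\gamma_i$ are at most $\Upsilon$. Hence
$$\sum_{i\ne j}\gamma_i\gamma_jF_{ij}\le\sum_i\gamma_i^2+5\Upsilon^2\lesssim\sum_xM_x+k^2+k\Xi.$$
Moreover, $\Xi\le9\sum_xM_x(N'_x-t_x)_+^2/t_x^2$, and each summand has bounded expectation. For $t\ge1$, use the Poisson identity $E[N(N-t)^2]=t+t^2$. For $t<1$, use $E[N^31\{N\ge2\}]\lesssim t^2$. Thus $E\Xi\lesssim d$, and (6) completes the proof. ∎

### A.4 Risk of the paired imputation estimator

**Lemma 4 (Upper risk bound).** Let Assumption 1 hold with any finite surrogate alphabet. Suppose that in each arm $2\mu-1=u(x)+\beta^\top\psi(x,s)$ on occupied cells, where $\psi$ is known and takes values in $\mathbb R^k$. Then Algorithm 1 satisfies
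$$E(\hat\tau-\tau)^2\lesssim\frac1n+\frac{\delta^2}{n^2}\left(\frac{d^2}{\ell_n^2}+dk+k^2\right).$$

*Proof.*

**1. Poissonize.** The auxiliary count exceeds $n$ with probability at most $2/n$. By Jensen's inequality and projection, it suffices to analyze an uncapped Poisson sample.

Fix an arm $a$ and write $\eta=2\mu-1$. The missing, donor and training records are independent Poisson processes with cell intensities $w$, $t$ and $t$, where
$$w(x,s)=\tfrac n2P(X=x,A=a,S=s,R=0),\qquad t(x,s)=\tfrac n4P(X=x,A=a,S=s,R=1).$$
The floor gives $w\le4\delta t$. Let $w_x$ and $t_x$ be the sums over $s$, and drop categories with $t_x=0$. By MAR, $\Gamma_a=\sum w\eta$ satisfies $\Delta=2(\Gamma_1-\Gamma_0)/n$.

**2. Bound the conditional bias.** Put $f(z)=\eta(x,s)-\eta(x,s')=\beta^\top\phi(z)$ and
$$\nu_x(z)=\frac{t(x,s)t(x,s')}{t_x^2},\qquad\omega(z)=\{1-Q(t_x)\}\frac{w(x,s)t(x,s')}{t_x}.$$
The training marks have the law in Lemma 3, and $0\le\omega\le8\delta t_x\nu_x$. Since $b(0)=1$,
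$$E[\hat\Gamma_a\mid\text{training}]-\Gamma_a=-\sum_{x,s}Q(t_x)w(x,s)\eta(x,s)+\sum_z\omega(z)\{\hat f(z)-f(z)\}.$$
By Lemma 2, the first term is at most $8\delta d/L$ in absolute value.

Given $\mathcal D$, the $D_i$ are independent, with means $f(z_i)\in[-2,2]$ and variances at most 2. Since $\hat f=\sum_ic_iD_i$, identity (5) gives $E[\hat f\mid\mathcal D]=(1-h)f$ and $E\hat f^2\le5$. The second term therefore has conditional second moment at most $4\|\sum_z\omega(z)p(z;\mathcal D)\|^2$. By Lemma 3, its second moment is $\lesssim\delta^2(n+dk+k^2)$.

**3. Bound the conditional variance.** Condition on the training data. Write $\hat\Gamma_a=\sum_x\{1-b(N_x)\}T_x$, with $T_x=0$ when $N_x=0$. The summands are independent. For $w_x>0$, let $\sigma_x^2$ be the conditional second moment of one imputation $V_j+\hat f(x,S_i,S_j)$. Step 2 gives $E\sigma_x^2\le12$.

Given the donors, $T_x$ is compound Poisson, and its variance averages to at most $w_x\sigma_x^2$. Its mean is $w_x$ times a donor average. Therefore
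$$\operatorname{Var}T_x\le w_x\sigma_x^2+w_x^2\sigma_x^2E\frac1{\max(N_x,1)}\le5w_x\sigma_x^2,$$
where we used $E\{1/\max(N_x,1)\}\le2/t_x$. Cauchy–Schwarz and Lemma 2 give
$$E\{b(N_x)T_x\}^2\le(w_x+w_x^2)\sigma_x^2Eb(N_x)^2\lesssim\delta e^{2L}L^{-2}\sigma_x^2.$$
The expected conditional variance of $\hat\Gamma_a$ is thus $\lesssim n+\delta de^{2L}/L^2$. Since $e^{4L}=e+n$, this is $\lesssim n+\delta^2d^2/\ell_n^2$. Combining the steps with (2) proves the lemma. ∎

Apart from (2), the proof uses only the law within each arm. It therefore remains valid when $X$ and $S$ exchange roles.

## B Four-chain priors and the product lower bound

**Definition 3 (Four-chain populations).** Fix integers $\Lambda\ge4$ and $J\ge1$, and put $K=\Lambda J$. The chains have these parameters:

| Chain $c$ | Width $m_c$ | Length $K_c$ | Orientation $\iota_c$ |
|---|---|---|---|
| 1 | $\Lambda$ | $\Lambda K$ | $+1$ |
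| 2 | $\Lambda$ | $K$ | $-1$ |
| 3 | $1$ | $\Lambda K$ | $-1$ |
| 4 | $1$ | $K$ | $+1$ |

Put $Z=\sum_cm_cK_c=(\Lambda+1)^2K$ and $\pi_c=m_c/Z$. A *state* is a pair $(c,j)$ with $1\le j\le2K_c$. A configuration $U$ assigns an odd-position state to every baseline label and an even-position state to every surrogate label. Under the reference law $\pi$, the labels are independent, and each takes each permitted state $(c,j)$ with probability $\pi_c$.

Call $(x,s)$ *adjacent* if both labels lie in one chain $c$ and the slope $\xi=j_s-j_x$ is $\pm1$. For a sign $\sigma$, give this pair arrival probability $\rho=q$ if $\xi=\sigma\iota_c$, and $\rho=1$ otherwise.

When adjacent pairs exist, the law $P_{\sigma,U}$ draws one with probability proportional to $1/(m_c\rho)$ and sets
$$X=x,\qquad S(0)=S(1)=s,\qquad Y(1)=\frac{1+\xi}2,\qquad Y(0)=\frac{1-\xi}2.$$
Treatment is an independent fair coin, and arrival has probability $\rho$ in both arms.

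On occupied cells, $\mu(x,a,s)=\frac12+\frac12(2a-1)(j_s-j_x)$. Hence $P_{\sigma,U}\in\mathcal A(d,k,q)$, with main effects bounded by $\Lambda K+1$.

**Theorem 4 (Close mixtures with separated missing parts).** For each $\varepsilon\in(0,1/2)$ there is $N_\varepsilon$ with the following property. Suppose $q\in[1/2,1]$ and
$$N_\varepsilon\le N\le(1-\varepsilon)\sqrt{dk},\qquad\min(d,k)\ge\ell_N^6.$$
Then there are priors $\Pi_\pm$ on four-chain laws whose mixtures for $N$ observed records are within $\varepsilon$ in total variation. Every law in the support of $\Pi_\sigma$ has main effects of size $O_\varepsilon(\ell_N)$ and satisfies
$$\sigma\Delta\ge(1-\varepsilon)\frac{1-q}{1+q},\qquad\max_xP(X=x)\le\frac{1+\varepsilon}d,\qquad\max_sP(S=s)\le\frac{1+\varepsilon}k.\tag{7}$$

In particular, both margins of the hard laws are within $\varepsilon$ of uniform in total variation.

## C Testing reductions

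### C.1 One-factor floors

**Lemma 5 (One-factor floors).** Put $g_1=\delta\min\{1,\max(d,k)/(n\ell_n)\}$. Then $\sqrt{R^*}\gtrsim n^{-1/2}+g_1$, and $L^*_\alpha\gtrsim_\alpha n^{-1/2}+g_1$ for $\alpha\in(0,1/2)$.

*Proof.* CausalSmith [2026, Lemmas 4–5, Theorem 3 and Section 5] proves the lower bound (1) for risk, and its square root for honest length, for all $n,d\ge1$ and $q\in[1/2,1]$. The proof uses only laws with a constant surrogate, and these are additive. If $k>d$, apply the result with $k$ labels, record the label as $S(0)=S(1)$, and hold $X$ constant. ∎

### C.2 From separated missing parts to lower bounds

**Lemma 6 (Prior reduction).** Suppose the $n$-record mixtures $\mathbb Q_\pm$ of priors $\Pi_\pm$ are within $\zeta\in(0,1)$ in total variation. Suppose $\sigma\Delta\ge g\ge0$ on the support of $\Pi_\sigma$. Over these supports:

- every estimator of $\tau$ has worst root mean squared error at least $\sqrt{1-\zeta}\,g-n^{-1/2}$;
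- every honest interval has worst expected length at least $2g(1-2\alpha-3\zeta)-2(\zeta n)^{-1/2}$.

*Proof.* Given an estimator $T$, estimate $\Delta$ by $T'=T-\hat\Theta$. This increases the root mean squared error by at most $n^{-1/2}$. The average Bayes risk of $T'$ is at least
$$\tfrac12\sum_o\min\{\mathbb Q_+(o),\mathbb Q_-(o)\}\{(g-T'(o))_+^2+(g+T'(o))_+^2\}\ge(1-\zeta)g^2.$$

Given an honest interval, shift it by $-\hat\Theta$ and extend each end by $(\zeta n)^{-1/2}$. By Chebyshev's inequality, the result covers $\Delta$ with probability at least $1-\alpha-\zeta$. Under $\mathbb Q_+$, its upper end is at least $g$ with probability at least $1-\alpha-\zeta$. By the total variation bound, its lower end is at most $-g$ with $\mathbb Q_+$-probability at least $1-\alpha-2\zeta$. Intersecting these events proves the claim. ∎

## D Verification note

The proofs are not machine-checked. Their external inputs are the lower bound quoted in Lemma 5 and the two special-function facts quoted in Lemma 2. Theorems 3 and 4 and Propositions 1 and 2 do not use Lemma 5.

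## E Proofs of the main results

### Proof of Theorems 1 and 2

**1. Upper bounds.** If the minimum in Definition 2 equals one, use Lemma 1. Otherwise use Lemma 4 with the larger factor in the role of $X$, so that $k^2\le dk$. Markov's inequality then gives an honest interval of length $\lesssim\sqrt{r/\alpha}$.

**2. Reduction of the lower bounds.** Put $g_2=\delta\min\{1,\sqrt{dk}/n\}$. Then $\sqrt r\asymp n^{-1/2}+g_1+g_2$, so by Lemma 5 only $g_2$ remains.

Fix $\varepsilon=(1-2\alpha)/12$, taking $\alpha=1/4$ for the risk bound. If $n$ is below any constant depending on $\varepsilon$, then $g_2\lesssim_\varepsilon n^{-1/2}$. If $\min(d,k)\le\sqrt n/\ell_n$, then
$$\sqrt{dk}\le\max(d,k)/\ell_n+\ell_n\min(d,k)$$
gives $g_2\le g_1+n^{-1/2}$. Lemma 5 covers both cases.

**3. The remaining case.** Set $N=\min\{n,\lfloor\sqrt{dk}/4\rfloor\}$. For large $n$, Theorem 4 applies with alphabets of sizes $d-1$ and $k-1$. Give each of its laws weight $\varepsilon N/n$. Put the remaining mass on the unused pair of labels, with zero outcomes and complete arrival. The new laws belong to $\mathcal A(d,k,q)$.

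By Markov's inequality, more than $N$ records fall outside that pair with probability at most $\varepsilon$. Conditioning on which records do so shows that the $n$-record mixtures are within $\zeta=2\varepsilon$. The separation is
$$g=\frac{\varepsilon N}n(1-\varepsilon)\frac{1-q}{1+q}\gtrsim_\varepsilon g_2.$$
Lemma 6 gives $g_2\lesssim\sqrt{R^*}+n^{-1/2}$ and $g_2\lesssim_\alpha L^*_\alpha+n^{-1/2}$. Lemma 5 absorbs the terms $n^{-1/2}$. ∎

### Proof of Theorem 3

Lemma 1 gives the upper bound. For each sufficiently small fixed $\varepsilon$, Theorem 4 applies with $N=n$ for all large $n$. Lemma 6 then gives
$$\sqrt{R^*}\ge(1-\varepsilon)^{3/2}\frac{1-q}{1+q}-n^{-1/2}.$$
Let $n\to\infty$ and then $\varepsilon\to0$. ∎

### Proof of Proposition 1

Take the priors of Theorem 4 with $N=n$ and floor $\sqrt q$. Independently flip each outcome with probability $1/4$, and retain each arrived outcome with probability $\sqrt q$. This halves $\tau$ and acts on observed records through a fixed Markov kernel.

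In each arm, the new mean $\mu\in\{1/4,3/4\}$ is a function of $\xi$. The new arrival probability $\rho\in\{q,\sqrt q\}$ is a function of $\iota_c\xi$. Every function of a sign is affine, and both $\xi=j_s-j_x$ and $\iota_c\xi=\iota_cj_s-\iota_cj_x$ are additive. So both logits are additive.

Given an estimator for the new laws, simulate the kernel, average over it, and double the result. This estimates the original effect with at most four times the risk. The lower bound in the preceding proof, with $\sqrt q$ in place of $q$, completes the argument. ∎

### Proof of Proposition 2

We use a fixed number $j$ of backfitting steps [Buja, Hastie and Tibshirani, 1989] with the weights of Lemma 2.

**1. Construction.** Set $L=\ell_n/(4j)$, and take $n$ large enough that $L\ge1$. Poissonize as in Lemma 4 and fix an arm. Split its arrived records into $j$ streams with common intensity $t$. Then $w\le jt$ and $\sum t\le n/j$.

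Let $t_x,t_s$ be the margins of $t$. Let $E_X,E_S$ be the projections in $L^2(t)$ onto functions of $x$ and of $s$. Define
$$\mathcal T=\tfrac14\{1-Q(t_x)\}E_X+\tfrac14\{1-Q(t_s)\}E_S.$$
This operator is self-adjoint, satisfies $0\preceq\mathcal T\preceq I$, and has norm at most one on bounded functions.

Start from $\hat\eta_0=0$. In stream $i$, average the residuals $V-\hat\eta_{i-1}$ within each baseline label and each surrogate label, with empty averages equal to zero. Multiply an average over $m$ records by $\{1-b(m)\}/4$. Add the two resulting functions to $\hat\eta_{i-1}$ to obtain $\hat\eta_i$. The update has conditional mean $\mathcal T(\eta-\hat\eta_{i-1})$. Estimate $\Gamma_a$ by summing $\hat\eta_j$ over the missing records, and finish as in Algorithm 1.

**2. Bias.** Since $\|w/t\|^2\le jn$, the bias for $\Gamma_a$ is at most $\sqrt{jn}\,\|(I-\mathcal T)^j\eta\|$. Write $\eta=u(x)+v(s)$ with $|u|,|v|\le2B+1$, and put
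$$\eta'=\{1-Q(t_x)\}u+\{1-Q(t_s)\}v.$$
Lemma 2 gives $\|\eta-\eta'\|^2\lesssim_B(d+k)/L$. For every $g$, Cauchy–Schwarz gives $\langle\eta',g\rangle^2\lesssim_B(n/j)\langle g,\mathcal Tg\rangle$. Since $y(1-y)^{2j}\le1/(2j)$ on $[0,1]$, it follows that $\|(I-\mathcal T)^j\eta'\|\lesssim_B\sqrt n/j$. The bias is therefore
$$\lesssim_Bn\left\{j^{-1/2}+j\sqrt{(d+k)/(n\ell_n)}\right\}.$$

**3. Variance.** Induction gives $1+\|\hat\eta_i\|_\infty\le(2e^L)^i$. Reveal the streams in order. The $i$th martingale increment is the inner product of the centered update with $(I-\mathcal T)^{j-i}(w/t)$, a nonrandom function bounded by $2^jj$.

Each half of the update is independent across its labels, given the earlier streams. A label of intensity $t$ contributes variance
$$\lesssim_jt^2e^{2(i-1)L}\left[E\frac1{\max(N,1)}+Eb(N)^2\right]\lesssim te^{2iL},\qquad N\sim\mathrm{Poisson}(t).$$
The final sum over missing records adds at most $n(2e^L)^{2j}$. The total variance is $\lesssim_jne^{2jL}=o(n^2)$.

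The risk for $\tau$ thus has upper limit $O_B(1/j)$. Since $j$ is arbitrary, the minimax risk tends to zero. ∎

### Proof of Theorem 4

Write $\ell=\ell_N$, $\kappa=\delta/q\le1$, $\theta=1-\varepsilon^2$ and $J=\lceil\ell/\varepsilon^2\rceil$. Step 1 fixes $\Lambda$ in terms of $\varepsilon$, so that $Z=O_\varepsilon(\ell)$.

The observed law of $P_{\sigma,U}$ is proportional to a weight $W_{\sigma,U}$ on records. The weight vanishes unless $(x,s)$ is adjacent. For an adjacent pair in chain $c$, it equals
$$\frac{1\{\xi=(2a-1)(2y-1)\}}{2m_c}\ \text{ for an arrived outcome }y,\qquad\frac{\kappa\,1\{\xi=\sigma\iota_c\}}{2m_c}\ \text{ for a missing outcome}.$$
Denote its total by $|W_{\sigma,U}|$. Define a finite measure on configurations and samples $o=(o_1,\dots,o_N)$ by
$$\mathbb M_\sigma(U,o)=\pi(U)\prod_{i=1}^NW_{\sigma,U}(o_i).$$

**1. Balanced configurations.** Let $\hat\pi(c,j)$ be the fraction of labels on the relevant side that have state $(c,j)$, and set $\hat\pi(c,0)=0$. Let $\mathcal E$ be the event that $\hat\pi(c,j)\le(1+4/\Lambda)\pi_c$ for all states. On $\mathcal E$, the vectors $\hat\pi$ and $\pi$ are within $8/\Lambda$ in $\ell^1$ on each side, since both sum to one.

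Arrived records of slope $\xi$ in chain $c$ have total weight $dkB_{c,\xi}/Z$, where
$$B_{c,\xi}=\pi_c^{-1}\sum_{j\text{ odd}}\hat\pi(c,j)\hat\pi(c,j+\xi).$$
Replacing $\hat\pi$ by $\pi$ changes these quantities by $O(1/\Lambda)$ in total and gives $\pi_cK_c$ or $\pi_c(K_c-1)$. Since $\pi_1K_1=\Lambda^2/(\Lambda+1)^2$, we obtain $B_{1,\xi}=1+O(1/\Lambda)$ and $B_{c,\xi}=O(1/\Lambda)$ for $c>1$. Therefore
$$|W_{\sigma,U}|=(2+\kappa)\frac{dk}Z\{1+O(1/\Lambda)\},\qquad\Delta=E[(1-R)\xi]=\frac{\sigma\kappa}{2+\kappa}\{1+O(1/\Lambda)\},$$
with universal constants. Note that $\kappa/(2+\kappa)=(1-q)/(1+q)$.

A label has at most one neighboring layer of each slope. A baseline label thus carries weight at most $(1+4/\Lambda)(2+\kappa)k/Z$. The same bound with $d$ in place of $k$ holds for a surrogate label. Each pair carries weight at most $1+\kappa$. We can therefore fix $\Lambda$ so that, on $\mathcal E$, (7) holds and
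$$P_{\sigma,U}(X=x,S=s)\le Z/(dk).\tag{8}$$

**2. Exact cancellation.** View a sample as a bipartite multigraph on all $d+k$ labels. By independence under $\pi$, its marginal mass factors over connected components as $\mathbb M_\sigma(o)=\prod_C\Phi_\sigma(C)$.

Let $C$ have $v$ vertices and $e$ edges, of which $e_0$ are missing. Let $n_C(\pm,K')$ count its placements in $\{1,\dots,2K'\}$ that have the required parities, give each arrived edge its prescribed slope, and give every missing edge slope $\pm1$. Then
$$\Phi_\sigma(C)=2^{-e}\kappa^{e_0}Z^{-v}\sum_cm_c^{v-e}\,n_C(\sigma\iota_c,K_c).$$
With $D_C(K')=n_C(+,K')-n_C(-,K')$, the table in Definition 3 gives
$$\Phi_+(C)-\Phi_-(C)=2^{-e}\kappa^{e_0}Z^{-v}\,(\Lambda^{v-e}-1)\,\{D_C(\Lambda K)-D_C(K)\}.\tag{9}$$

If $C$ has exactly one cycle, counting a double edge as a cycle, then $v=e$ and (9) vanishes.

If $C$ is a tree, any prescribed slopes are consistent, and they fix the placement up to an even shift. When its diameter is at most $2J$, it follows that
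$$n_C(\pm,K')=K'-b_\pm\quad(K'\ge K),\qquad0\le b_\pm\le J,\tag{10}$$
with $b_\pm$ independent of $K'$. So $D_C(\Lambda K)=D_C(K)$, and (9) vanishes again.

**3. Balanced configurations produce simple graphs.** Let $C_X$ and $C_S$ be the two sides of a component. Let $\mathcal G$ be the sample event that:

- (a) there is no path with $2J+1$ edges;
- (b) every component has at most one cycle;
- (c) at most $\ell^2$ components contain a cycle;
- (d) $\sum_C|C_X|^2\le\ell d$ and $\sum_C|C_S|^2\le\ell k$.

By step 2, $\mathbb M_+(o)=\mathbb M_-(o)$ for every $o\in\mathcal G$.

Fix $U\in\mathcal E$. Let $\lambda$ be the symmetric bipartite matrix with entries $NP_{\sigma,U}(X=x,S=s)$. The expected number of ways to realize a list of edges by distinct records is at most the product of their entries. By (7), the maximal row sums on the two sides have product at most $\theta^2$.

The expected number of paths in (a) is therefore at most $N\theta^{2J}\le1/N$. Counting paths of even length bounds the expectations in (d) by $d/(1-\theta^2)$ and $k/(1-\theta^2)$.

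For (b) and (c), let $\varphi$ equal $d^{-1/2}$ on baseline labels and $k^{-1/2}$ on surrogate labels. By (7) and (8), $\lambda\varphi\le\theta\varphi$ and $\lambda(y,y')\le Z\theta\varphi(y)\varphi(y')$. Hence
$$G(y,y'):=\sum_{j\ge1}\lambda^j(y,y')\le\frac Z{1-\theta}\varphi(y)\varphi(y').$$
The expected number of cycles is at most $\sum_yG(y,y)=O_\varepsilon(\ell)$.

A component violating (b) contains three edge-disjoint paths with common endpoints, or two cycles joined by a path, or two cycles sharing one vertex. The expected number of these subgraphs is at most
$$\sum_{y,y'}\{G(y,y')^3+G(y,y)G(y,y')G(y',y')\}+\sum_yG(y,y)^2\lesssim_\varepsilon\frac{\ell^3}{\min(d,k)}.$$
Markov's inequality now gives, uniformly over $U\in\mathcal E$,
$$\mathbb M_\sigma(\mathcal G^c\mid U)=O_\varepsilon(1/\ell).\tag{11}$$

**4. Simple graphs come from balanced configurations.** Fix $o\in\mathcal G$ of positive mass. Under $\mathbb M_\sigma(\cdot\mid o)$, the components are placed independently.

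For a tree, including an isolated label, each admissible placement in chain $c$ has weight proportional to $m_c$. At most one of them puts a given label in a given state. By (10), that label has state $(c,j)$ with probability at most
$$\frac{m_c}{\sum_{c'}m_{c'}(K_{c'}-J)}\le(1+2/\Lambda)\pi_c.$$
The number of baseline labels that trees contribute to this state has mean at most $(1+2/\Lambda)\pi_cd$. By (d), its variance is at most $\ell d$.

There are at most $Z$ states on each side, and $\pi_c\ge1/Z$. By Chebyshev's inequality, the probability that any of these counts exceeds $(1+3/\Lambda)\pi_cd$ is $O_\varepsilon(\ell^4/d)$.

By (c), (d) and Cauchy–Schwarz, the cyclic components contain at most $\sqrt{\ell^3d}\le d\ell^{-3/2}$ baseline labels. For large $N$, this is below $\pi_cd/\Lambda$ for every $c$. The same argument applies to surrogate labels. Thus, uniformly over such samples,
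$$\mathbb M_\sigma(\mathcal E^c\mid o)=O_\varepsilon(1/\ell).\tag{12}$$
With no edges, the same calculation shows $\pi(\mathcal E)>0$. Hence $\mathbb M_\sigma(\mathcal E)>0$.

**5. The priors.** Define $\Pi_\sigma$ by drawing $U$ with probability proportional to
$$\pi(U)\,|W_{\sigma,U}|^N\,1\{U\in\mathcal E\}$$
and returning $P_{\sigma,U}$. Its $N$-record mixture is exactly the sample marginal of $\mathbb M_\sigma(\cdot\mid\mathcal E)$.

By (11) and (12), both $\mathbb M_\sigma(\cdot\mid\mathcal E)$ and $\mathbb M_\sigma(\cdot\mid\mathcal G)$ are within $O_\varepsilon(1/\ell)$ of $\mathbb M_\sigma(\cdot\mid\mathcal E\cap\mathcal G)$ in total variation. By step 2, the sample marginal of $\mathbb M_\sigma(\cdot\mid\mathcal G)$ does not depend on $\sigma$. The two mixtures are therefore within $O_\varepsilon(1/\ell)$, which is at most $\varepsilon$ for $N\ge N_\varepsilon$.

Step 1 gives (7), and the main effects are bounded by $\Lambda K+1=O_\varepsilon(\ell)$. ∎

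## References

Achlioptas, D. and Coja-Oghlan, A. (2008). Algorithmic barriers from phase transitions. *FOCS*.

Azoury, K. and Warmuth, M. (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning* 43.

Buja, A., Hastie, T. and Tibshirani, R. (1989). Linear smoothers and additive models. *Annals of Statistics* 17.

CausalSmith (2026). Manuscript on minimax estimation and honest inference in balanced randomized experiments with outcomes missing at random. Artifact `STAT_MarNearcompleteFrontier_Research`.

Chen, Y., Xi, X. and Yu, C. L. (2024). Entry-specific matrix estimation under arbitrary sampling patterns through the lens of network flows. arXiv:2409.03980.

DLMF. *NIST Digital Library of Mathematical Functions*.

Forster, J. and Warmuth, M. (2002). Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences* 64.

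Jiao, J., Venkat, K., Han, Y. and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. arXiv:1406.6956.

Jochmans, K. and Weidner, M. (2019). Fixed-effect regressions on network data. *Econometrica* 87.

Kallus, N. and Mao, X. (2025). On the role of surrogates in the efficient estimation of treatment effects with limited outcome data. *Journal of the Royal Statistical Society B* 87.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Mossel, E., Neeman, J. and Sly, A. (2015). Reconstruction and estimation in the planted partition model. *Probability Theory and Related Fields* 162.

Orlitsky, A., Suresh, A. T. and Wu, Y. (2016). Estimating the number of unseen species: a bird in the hand is worth $\log n$ in the bush. arXiv:1511.07428.

Tan, J. and Syrgkanis, V. (2026). CausalSmith: a formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511.

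Vovk, V. (2001). Competitive on-line statistics. *International Statistical Review* 69.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. arXiv:1407.0381.

Yang, Y., Kuchibhotla, A. K. and Tchetgen Tchetgen, E. J. (2023). Forster–Warmuth counterfactual regression: a unified learning approach. arXiv:2307.16798.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
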